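\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\dv}{div}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vr}{\varrho}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\prox}{\mathrm{prox}_V^{\tau}}

\title{A Short Proof of the KL-Error Bound for the\\ Inexact Proximal Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

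\begin{abstract}
Benko, Chlebicka, Endal and Miasojedow bounded the Kullback--Leibler error of the Inexact Proximal Langevin Algorithm (IPLA) for convex potentials of polynomial growth that are strongly convex in the tails. We give a short, self-contained proof of their theorem, with the same hypotheses and the same dependence on the stepsize and the dimension. A whole iteration, including its proximal error, is estimated by completing one square. The moments of the chain are controlled by one scalar recursion. The theory of Wasserstein gradient flows is not needed, and the proximal errors may depend on the past of the chain.
\end{abstract}

\section{Introduction}

Langevin Monte Carlo (LMC) is a standard way of sampling from a density known up to a constant, as is required in Bayesian inference and computational physics. For a potential $V\colon\Rd\to\mathbb{R}$, the target is
\[
\mu^*(x)=\frac{\exp(-V(x))}{\int_\Rd\exp(-V(y))\dd y}\,,
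\]
and the classical algorithm alternates a gradient step for $V$ with the addition of Gaussian noise. If $V$ grows faster than quadratically, the gradient step overshoots and the chain can be transient \citep{RT96}. One remedy is to use instead the proximal operator
\[
\prox(x):=\argmin_{y\in\Rd}\big\{V(y)+\tfrac1{2\tau}|y-x|^2\big\}\,.
\]

\citet{DMM} analyzed LMC as a method of convex optimization on the space of measures: they proved a one-step inequality for the Kullback--Leibler divergence and summed it. Proximal schemes were studied from this point of view by \citet{Bernton} and \citet{SKL}, and inexact ones by \citet{EKS}. Building on their work on granular media \citep{BCEM24}, \citet{BCEM25} introduced IPLA for potentials with growth of order $q+1\ge2$. Their main theorem bounds the $\kl$-error of the averaged law of the chain. For proximal errors of order $\tau^2$ and a warm start, it gives accuracy $\ve$ after $d^{\frac{q+1}2}\mathcal{O}(\ve^{-2})$ iterations.

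Later results concern other schemes or other hypotheses. They include relative entropy estimates for implicit LMC \citep{LLW} and for tamed schemes \citep{LSZ,LN}, and Wasserstein bounds for an inexact Moreau-envelope scheme with a strongly convex potential \citep{GKMA}. We know of no proof of the IPLA theorem other than the original one.

That proof rests on seven auxiliary lemmas. Four of them feed an induction on the order of the moments of the chain. Two measure the effect of the proximal error, on the potential energy and on the Wasserstein distance. The last is a three-part lemma imported from \citet{BCEM24}, which includes the evolution variational inequality for the heat flow.

\section{Our Contribution}

We prove the $\kl$-error bound of \citet{BCEM25}, stated as Theorem~\ref{thm:kl} below, from two facts about Gaussian noise. Both are proved in Appendix~\ref{app:aux}. The argument is simpler in three places.
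\begin{enumerate}[\it (i)]
\item \emph{The iteration is not split into substeps.} We fix one coupling and expand $V$ at one point, the exact proximal point. The resulting linear term and the cost of the entropy estimate combine into a square which already contains the proximal error. No perturbation lemma, growth bound on $\nabla V$, or intermediate Wasserstein distance is needed.
\item \emph{There is no induction on the order of the moments.} The \emph{squared} $L^m$-norm of the chain obeys a closed linear recursion for every real $m\ge2$.
\item \emph{The entropy estimate is a direct computation} along an explicit curve of Gaussian mixtures. It uses neither optimal maps nor displacement convexity.
\end{enumerate}
The proof also covers errors that depend on the current state, as those of a numerical solver do. The original analysis models the error by a convolution, that is, as an independent perturbation.

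Several ideas are borrowed. Summing a one-step inequality is the strategy of \citet{DMM} and \citet{BCEM25}. Lemma~\ref{lem:gauss} is a Gaussian version of the $2$-smoothness inequality for $L^m$, see \citet{Rio}; the computation behind it is the usual one for moments of diffusions, as in \citet[Theorem~3]{BCEM24}. The statement of Lemma~\ref{lem:entropy} is known: \citet[Lemma~5]{DMM} deduce it from the theory of \citet{AGS}. Our proof of it is a Euclidean, finite-time form of the argument of \citet{DS}, who follow \citet{OW}. The curve it uses is a stochastic interpolant in the sense of \citet{ABV}. What we add is the reduction of the IPLA theorem to these two facts.

\section{Description of our setting}

We write $\|X\|_m:=(\Ex|X|^m)^{1/m}$, and $\cP_m$ for the probability measures on $\Rd$ with a finite $m$-th moment. Measures are identified with their densities. The density of $\mathcal{N}(0,2t\,\mathsf{Id})$ is $g_t$, so that $\partial_tg_t=\Delta g_t$. The Wasserstein distance $W_2(\vr,\nu)$ is the minimum of $\|X-Y\|_2$ over all couplings $X\sim\vr$, $Y\sim\nu$; the minimum is attained \citep[Theorem~4.1]{Villani}. We set
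\[
\kl(\vr|\nu):=\int\vr\log\frac\vr\nu\,,\qquad
\cH[\vr]:=\int\vr\log\vr\,,\qquad
\cF[\vr]:=\int V\dd\vr+\cH[\vr]\,,
\]
with the value $+\infty$ when absolute continuity fails. Recall that $\kl(\cdot|\nu)$ is convex and weakly lower semicontinuous. Since $\cH[\vr]=\kl(\vr|g_1)+\int\log g_1\dd\vr$, the entropy $\cH$ is lower semicontinuous on $(\cP_2,W_2)$ and never equals $-\infty$ there.

The assumptions are those of \citet{BCEM25}.
\begin{description}
\item[(V)] The function $V\in C^1(\Rd)$ is convex and attains its minimum at $0$. There are $\lambda,C_V>0$, $R\ge0$ and $q\ge1$ such that, for all $x,y\in\Rd$,
\begin{align}
V(y)-V(x)-\nabla V(x)\cdot(y-x)&\ge\tfrac\lambda2\,\mathbf{1}_{\{|x|>R\}}\,|y-x|^2\,,\label{eq:lower}\\
V(y)-V(x)-\nabla V(x)\cdot(y-x)&\le C_V\big(1+|x|^{q-1}+|y|^{q-1}\big)|y-x|^2\,.\label{eq:upper}
\end{align}
\item[($\boldsymbol{\vr_0}$)] The initial law $\vr_0$ belongs to $\cP_{q+1}$.
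\end{description}
We record three immediate consequences.
\begin{enumerate}[\it (i)]
\item Taking $y=0$ in \eqref{eq:lower} gives
\begin{equation}\label{eq:drift}
x\cdot\nabla V(x)\ge\tfrac\lambda2\,\mathbf{1}_{\{|x|>R\}}\,|x|^2\,.
\end{equation}
\item Integrating \eqref{eq:drift} along rays gives $V(x)\ge V(0)+\frac\lambda4(|x|^2-R^2)$, so all moments of $\mu^*$ are finite. Integration by parts along rays gives $\int x\cdot\nabla V\dd\mu^*=d$. Hence, by \eqref{eq:drift},
\begin{equation}\label{eq:target}
\int|x|^2\dd\mu^*\le R^2+2d/\lambda\,.
\end{equation}
\item By \eqref{eq:upper} with $x=0$, the function $V$ is integrable against every $\vr\in\cP_{q+1}$. As $V+\log\mu^*$ is constant, $\kl(\vr|\mu^*)=\cF[\vr]-\cF[\mu^*]$ for such $\vr$.
\end{enumerate}

\section{Inexact Proximal Langevin Algorithm}

Fix a stepsize $\tau>0$ and a tolerance $\delta\ge0$. IPLA draws $X_0\sim\vr_0$ and iterates
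\[
S_k:=\prox(X_k)\,,\qquad U_k:=S_k+\Theta_k\,,\qquad X_{k+1}:=U_k+Z_{k+1}\,.
\]
Here $U_k$ is the output of the proximal solver, and its error satisfies $|\Theta_k|\le\delta$. The noise $Z_{k+1}\sim g_\tau$ is independent of everything generated before it, including $\Theta_k$. Nothing else is assumed about $\Theta_k$. We use the proximal operator only through its optimality condition
\begin{equation}\label{eq:opt}
X_k-S_k=\tau\nabla V(S_k)\,.
\end{equation}
The law of $X_k$ is denoted by $\vr_k$. For a burn-in time $N\ge0$ and $n\ge1$, the averaged law is
\[
\nu_n^N:=\frac1n\sum_{k=N+1}^{N+n}\vr_k\,.
\]

\section{Theoretical results}

Throughout, we assume {\bf (V)}, {\bf ($\boldsymbol{\vr_0}$)}, $0<\tau<1/\lambda$, and $\delta\le\kappa\tau^{1+\alpha}$ for some $\kappa>0$ and $\alpha\ge0$. We state a moment bound and a one-step inequality, both proved in Appendix~\ref{app:proofs}, and then deduce the main theorem.

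\begin{theo}[Moment bound]\label{thm:moments}
Let $m\ge2$, $\vr_0\in\cP_m$ and $r:=R+3\kappa\tau^\alpha/\lambda$. For every $k\ge0$,
\[
\|S_k\|_m^2\le\|X_k\|_m^2\le M_m^2:=\max\Big\{\|X_0\|_m^2\,,\ r^2+\frac{6(d+m-2)}\lambda\Big\}\,.
\]
\end{theo}

Only the order $m=q+1$ is needed below. We put $M:=M_{q+1}$ and
\begin{equation}\label{eq:constants}
K(\tau):=C_V\big(1+2M^{q-1}\big)\big(2\tau(d+q-1)+\delta^2\big)\,,\qquad C:=2M+\delta/2\,.
\end{equation}

\begin{rem}\label{rem:size}
For $\tau\le1$ we have $M\le c\sqrt d$ and $\delta^2\le\kappa^2\tau$. Therefore
\[
K(\tau)\le c\,\tau\,d^{\frac{q+1}2}\qquad\text{and}\qquad C\le c\sqrt d\,,
\]
where $c$ depends only on $q,C_V,\lambda,\kappa$ and on upper bounds for $R/\sqrt d$ and $\|X_0\|_{q+1}/\sqrt d$. These are the orders obtained by \citet{BCEM25}. Appendix~\ref{app:constants} compares the explicit formulas.
\end{rem}

\begin{prop}\label{prop:step}
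For every $\nu\in\cP_{q+1}$ with $\cH[\nu]<\infty$ and every $k\ge0$,
\[
2\tau\big(\cF[\vr_{k+1}]-\cF[\nu]\big)+W_2^2(\vr_{k+1},\nu)\le\big(W_2(\vr_k,\nu)+\delta\big)^2+2\tau K(\tau)\,.
\]
\end{prop}

\begin{theo}[$\kl$-error bound]\label{thm:kl}
For all $N\ge0$ and $n\ge1$,
\[
\kl(\nu_n^N|\mu^*)\le\frac{W_2^2(\vr_N,\mu^*)-W_2^2(\vr_{N+n},\mu^*)}{2n\tau}+C\kappa\tau^\alpha+K(\tau)\,.
\]
\end{theo}

\begin{proof}
Let $w_k:=W_2(\vr_k,\mu^*)$. By Theorem~\ref{thm:moments} and \eqref{eq:target}, the second moments of $\vr_k$ and $\mu^*$ are at most $M^2$. Hence $w_k\le2M$ and $(w_k+\delta)^2\le w_k^2+2C\delta$. Proposition~\ref{prop:step} with $\nu=\mu^*$ now gives
\[
\kl(\vr_{k+1}|\mu^*)\le\frac{w_k^2-w_{k+1}^2}{2\tau}+C\kappa\tau^\alpha+K(\tau)\,.
\]
Average over $k=N,\dots,N+n-1$ and use the convexity of $\kl(\cdot|\mu^*)$.
\end{proof}

The rest of this section derives the complexity and Wasserstein bounds from the same one-step inequality.

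\begin{coro}\label{coro:kl}
Let $\alpha>0$ and $\ve>0$. If $C\kappa\tau^\alpha\le\ve/3$, $K(\tau)\le\ve/3$ and $n\ge3W_2^2(\vr_0,\mu^*)/(2\ve\tau)$, then $\kl(\nu_n^0|\mu^*)\le\ve$.

If $W_2(\vr_0,\mu^*)$ is bounded by an absolute constant (a warm start) and $\ve\le1$, then a suitable stepsize achieves this accuracy in
\[
\mathcal{O}\big(d^{\frac{q+1}2}\ve^{-2}+\ve^{-1-1/\alpha}\big)
\]
iterations. In particular, $d^{\frac{q+1}2}\mathcal{O}(\ve^{-2})$ iterations suffice if $\alpha\ge1$, and $d^{\frac{q+1}2}\mathcal{O}(\ve^{-1-1/\alpha})$ if $\alpha<1$.
\end{coro}

\begin{proof}
The first claim is Theorem~\ref{thm:kl} with $N=0$. For the second we avoid the factor $\sqrt d$ in $C$ by accumulating the errors as in inexact optimization \citep{SLB}. For $0\le k\le n$, define $a_k\ge w_k$ by
\[
a_k^2:=w_k^2+2\tau\sum_{j=1}^k\kl(\vr_j|\mu^*)+2\tau(n-k)K(\tau)\,.
\]
Proposition~\ref{prop:step} gives $a_{k+1}^2\le a_k^2+2\delta w_k+\delta^2\le(a_k+\delta)^2$. Thus $a_n^2\le2a_0^2+2n^2\delta^2$, and
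\[
\kl(\nu_n^0|\mu^*)\le\frac{a_n^2}{2n\tau}\le\frac{w_0^2}{n\tau}+2K(\tau)+n\tau\,\kappa^2\tau^{2\alpha}\,.
\]
Take $\tau=c'\min\{\ve d^{-\frac{q+1}2},\ve^{1/\alpha}\}$ and $n=\lceil3(1+w_0^2)/(\ve\tau)\rceil$. By Remark~\ref{rem:size}, each of the three terms is at most $\ve/3$ when the constant $c'>0$ is small enough.
\end{proof}

\begin{coro}[Wasserstein error bound]\label{coro:was}
If $R=0$, then for every $k\ge0$,
\[
W_2^2(\vr_k,\mu^*)\le2\big(1-\tfrac{\lambda\tau}2\big)^kW_2^2(\vr_0,\mu^*)+\tfrac4\lambda K(\tau)+2\delta^2\Big(\sum_{j=0}^{k-1}(1+\lambda\tau)^{-j}\Big)^2\,.
\]
\end{coro}

\begin{proof}
Now $V$ is $\lambda$-convex on $\Rd$, so Talagrand's inequality $\lambda W_2^2(\cdot,\mu^*)\le2\kl(\cdot|\mu^*)$ holds \citep{OV,BL}. Let $\hat X_k$ be the chain with the same starting point and noise but no proximal errors. Let $\hat w_k$ be the $W_2$-distance from its law to $\mu^*$. Proposition~\ref{prop:step} with zero tolerance gives $(1+\lambda\tau)\hat w_{k+1}^2\le\hat w_k^2+2\tau K(\tau)$. Hence
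\[
\hat w_k^2\le(1+\lambda\tau)^{-k}w_0^2+\tfrac2\lambda K(\tau)\le\big(1-\tfrac{\lambda\tau}2\big)^kw_0^2+\tfrac2\lambda K(\tau)\,.
\]
By \eqref{eq:opt} and $\lambda$-convexity, $\prox$ is $(1+\lambda\tau)^{-1}$-Lipschitz. Therefore $|X_k-\hat X_k|\le\delta\sum_{j<k}(1+\lambda\tau)^{-j}$, and the triangle inequality concludes the proof.
\end{proof}

In the Wasserstein bound of \citet{BCEM25} the last sum is $\sum_{j=0}^{k-2}\mathrm{e}^{-\lambda\tau j}$. For $k\ge2$ both sums are of order $\min\{k,1/(\lambda\tau)\}$.

\begin{thebibliography}{99}\small

\bibitem[Albergo et~al.(2023)]{ABV}
Albergo, M.~S.; Boffi, N.~M.; and Vanden-Eijnden, E. 2023. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

\bibitem[Ambrosio et~al.(2008)]{AGS}
Ambrosio, L.; Gigli, N.; and Savar\'e, G. 2008. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd edition. Birkh\"auser.

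\bibitem[Benko et~al.(2024)]{BCEM24}
Benko, M.; Chlebicka, I.; Endal, J.; and Miasojedow, B. 2024. Convergence rates of particle approximation of forward-backward splitting algorithm for granular medium equations. arXiv:2405.18034.

\bibitem[Benko et~al.(2025)]{BCEM25}
Benko, M.; Chlebicka, I.; Endal, J.; and Miasojedow, B. 2025. Langevin Monte Carlo beyond Lipschitz gradient continuity. In \emph{AAAI Conference on Artificial Intelligence}. arXiv:2412.09698.

\bibitem[Bernton(2018)]{Bernton}
Bernton, E. 2018. Langevin Monte Carlo and JKO splitting. In \emph{Conference on Learning Theory}.

\bibitem[Bobkov and Ledoux(2000)]{BL}
Bobkov, S.~G.; and Ledoux, M. 2000. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10: 1028--1052.

\bibitem[Daneri and Savar\'e(2008)]{DS}
Daneri, S.; and Savar\'e, G. 2008. Eulerian calculus for the displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.} 40: 1104--1122.

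\bibitem[Durmus et~al.(2019)]{DMM}
Durmus, A.; Majewski, S.; and Miasojedow, B. 2019. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20: 1--46.

\bibitem[Ehrhardt et~al.(2023)]{EKS}
Ehrhardt, M.~J.; Kuger, L.; and Sch\"onlieb, C.-B. 2023. Proximal Langevin sampling with inexact proximal mapping. arXiv:2306.17737.

\bibitem[Ghaderi et~al.(2026)]{GKMA}
Ghaderi, S.; Kabgani, A.; Moreau, Y.; and Ahookhosh, M. 2026. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306.

\bibitem[Li et~al.(2025)]{LLW}
Li, L.; Liu, J.-G.; and Wang, Y. 2025. Relative entropy estimate and geometric ergodicity for implicit Langevin Monte Carlo. arXiv:2511.04041.

\bibitem[Lytras and Ntousis(2026)]{LN}
Lytras, I.; and Ntousis, A. 2026. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.

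\bibitem[Lytras et~al.(2025)]{LSZ}
Lytras, I.; Sabanis, S.; and Zhang, Y. 2025. kTULA: a Langevin sampling algorithm with improved KL bounds under super-linear log-gradients. arXiv:2506.04878.

\bibitem[Otto and Villani(2000)]{OV}
Otto, F.; and Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173: 361--400.

\bibitem[Otto and Westdickenberg(2005)]{OW}
Otto, F.; and Westdickenberg, M. 2005. Eulerian calculus for the contraction in the Wasserstein distance. \emph{SIAM J. Math. Anal.} 37: 1227--1255.

\bibitem[Rio(2009)]{Rio}
Rio, E. 2009. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22: 146--163.

\bibitem[Roberts and Tweedie(1996)]{RT96}
Roberts, G.~O.; and Tweedie, R.~L. 1996. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli} 2: 341--363.

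\bibitem[Salim et~al.(2019)]{SKL}
Salim, A.; Kovalev, D.; and Richt\'arik, P. 2019. Stochastic proximal Langevin algorithm: potential splitting and nonasymptotic rates. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Schmidt et~al.(2011)]{SLB}
Schmidt, M.; Le~Roux, N.; and Bach, F. 2011. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Villani(2009)]{Villani}
Villani, C. 2009. \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Auxiliary results}\label{app:aux}

The two lemmas describe the effect of Gaussian noise on moments and on entropy. Neither involves $V$.

\begin{lem}\label{lem:gauss}
Let $m\ge2$ and $U\in L^m$, and let $Z\sim g_\tau$ be independent of $U$. Then
\[
\|U+Z\|_m^2\le\|U\|_m^2+2\tau(d+m-2)\,.
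\]
\end{lem}

\begin{proof}
Let $f(t):=\Ex|U+\sqrt{t/\tau}\,Z|^m$, which is positive for $t>0$. Since $\Delta|x|^m=m(d+m-2)|x|^{m-2}$, the heat equation and Jensen's inequality give
\[
f'(t)=m(d+m-2)\,\Ex\big|U+\sqrt{t/\tau}\,Z\big|^{m-2}\le m(d+m-2)f(t)^{1-2/m}\,.
\]
Thus $(f^{2/m})'\le2(d+m-2)$, and we integrate over $(0,\tau)$.
\end{proof}

\begin{lem}\label{lem:entropy}
Let $U,Y\in L^2$ have any joint law, with $Y\sim\nu$ and $\cH[\nu]<\infty$. Let $\sigma:=\mathrm{Law}(U)*g_\tau$. Then
\[
W_2^2(\sigma,\nu)+2\tau\big(\cH[\sigma]-\cH[\nu]\big)\le\Ex|U-Y|^2\,.
\]
\end{lem}

\begin{proof}
We move from $Y$ to $U$ along a segment while switching on the noise. To keep everything smooth, fix $\eta>0$ and let $D:=(U-Y)\mathbf{1}_{\{|U-Y|\le1/\eta\}}$. For $s\in[0,1]$ put
\[
G_s(x):=g_{\eta+s\tau}(x-Y-sD)\,,\quad p_s:=\Ex G_s\,,\quad b_s:=\frac{\Ex[DG_s]}{p_s}\,,\quad v_s:=b_s-\tau\nabla\log p_s\,.
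\]
Then $\partial_sp_s=\tau\Delta p_s-\dv(p_sb_s)=-\dv(p_sv_s)$. This continuity equation has two standard consequences, which we verify at the end:
\begin{equation}\label{eq:two}
W_2^2(p_1,p_0)\le\int_0^1\!\!\int|v_s|^2p_s\dd x\dd s\,,\qquad
\frac{\mathrm{d}}{\mathrm{d}s}\cH[p_s]=\int(v_s\cdot\nabla\log p_s)\,p_s\dd x\,.
\end{equation}
We have $|v_s|^2+2\tau v_s\cdot\nabla\log p_s\le|v_s+\tau\nabla\log p_s|^2=|b_s|^2$. By the Cauchy--Schwarz inequality, $|b_s|^2p_s\le\Ex[|D|^2G_s]$. Therefore
\[
W_2^2(p_1,p_0)+2\tau\big(\cH[p_1]-\cH[p_0]\big)\le\int_0^1\!\!\int|b_s|^2p_s\dd x\dd s\le\Ex|D|^2\le\Ex|U-Y|^2\,.
\]
Since $p_0=\nu*g_\eta$, Jensen's inequality gives $\cH[p_0]\le\cH[\nu]$. As $\eta\to0$, we have $p_0\to\nu$ and $p_1\to\sigma$ in $W_2$. The claim follows from the lower semicontinuity of $\cH$.

\smallskip
\emph{Verification of \eqref{eq:two}.} Here $c$ denotes constants independent of $s$ and $x$. The functions $p_s>0$ and $v_s$ are smooth in $(s,x)$, and $|b_s|\le1/\eta$. The variable $G_s(x)$ is a decreasing function of $\ell:=|x-Y-sD|$, so $\Ex[\ell G_s]\le\Ex\ell\;\Ex G_s$. This gives $|\nabla\log p_s|\le\Ex\ell/(2\eta)$, and so $|v_s(x)|\le c(1+|x|)$. Hence the flow $T_s$ of $v_s$ exists on $[0,1]$, and by Liouville's formula it carries $p_0$ to $p_s$. Integrating $|T_1(x)-x|^2\le\int_0^1|v_s(T_s(x))|^2\dd s$ against $p_0$ proves the first formula.

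Next, $p_s$ is bounded and $\log p_s\ge\Ex\log G_s$, so $|\log p_s|\le c(1+|x|^2)$. Because $D$ is bounded, $p_s+|\nabla p_s|+|\partial_sp_s|\le c\,\nu*g_{2(\eta+\tau)}$, and the right-hand side has a finite second moment. Dominated convergence gives $\frac{\mathrm{d}}{\mathrm{d}s}\cH[p_s]=\int(1+\log p_s)\partial_sp_s$. By the same bounds, the field $(1+\log p_s)p_sv_s$ and its divergence $v_s\cdot\nabla p_s-(1+\log p_s)\partial_sp_s$ are integrable. The divergence therefore has integral zero, which is the second formula.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $h:=\lambda\tau/2<1/2$. By \eqref{eq:opt} and \eqref{eq:drift},
\[
|X_k|\,|S_k|\ge X_k\cdot S_k\ge\big(1+h\mathbf{1}_{\{|S_k|>R\}}\big)|S_k|^2\,.
\]
Hence $|S_k|\le|X_k|$ and $(1+h)|S_k|\le|X_k|+hR$. Since $(1+h)\delta\le\frac32\kappa\tau^{1+\alpha}=h(r-R)$, it follows that
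\[
|U_k|\le(1-\theta)|X_k|+\theta r\,,\qquad\text{where }\theta:=\frac h{1+h}\ge\frac{\lambda\tau}3\,.
\]
Lemma~\ref{lem:gauss}, Minkowski's inequality and the convexity of the square give
\[
\|X_{k+1}\|_m^2\le(1-\theta)\|X_k\|_m^2+\theta r^2+2\tau(d+m-2)\le(1-\theta)\|X_k\|_m^2+\theta M_m^2\,.
\]
As $\|X_0\|_m\le M_m$, the bound holds for every $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Write $X,S,\Theta,U$ for $X_k,S_k,\Theta_k,U_k$, and $Z,X'$ for $Z_{k+1},X_{k+1}$. Given $X$, draw $Y\sim\nu$ from an optimal coupling, using fresh randomness. Then $\|X-Y\|_2=W_2(\vr_k,\nu)$, and $Z$ is independent of $(X,\Theta,Y)$. By Theorem~\ref{thm:moments} all these variables lie in $L^{q+1}$, so the expectations below are finite.

Expand $V$ at $S$, using \eqref{eq:upper} for $V(X')$ and convexity for $V(Y)$:
\[
V(X')-V(Y)\le\nabla V(S)\cdot(U+Z-Y)+Q\,,\qquad Q:=C_V\big(1+|S|^{q-1}+|X'|^{q-1}\big)|\Theta+Z|^2\,.
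\]
Multiply by $2\tau$, insert \eqref{eq:opt} and take expectations. The term $(X-S)\cdot Z$ has mean zero. Adding Lemma~\ref{lem:entropy}, in which $\sigma=\vr_{k+1}$, we obtain
\begin{align}
2\tau\big(\cF[\vr_{k+1}]-\cF[\nu]\big)+W_2^2(\vr_{k+1},\nu)
&\le\Ex\big[|U-Y|^2+2(X-S)\cdot(U-Y)\big]+2\tau\,\Ex Q\notag\\
&\le\Ex|X-Y+\Theta|^2+2\tau\,\Ex Q\,,\label{eq:square}
\end{align}
because $(U-Y)+(X-S)=X-Y+\Theta$. The first term in \eqref{eq:square} is at most $(W_2(\vr_k,\nu)+\delta)^2$. For the second, H\"older's inequality gives
\[
\Ex Q\le C_V\big(1+\|S\|_{q+1}^{q-1}+\|X'\|_{q+1}^{q-1}\big)\,\|\Theta+Z\|_{q+1}^2\,.
\]
By Theorem~\ref{thm:moments} and Lemma~\ref{lem:gauss} applied to $\Theta$, this is at most $K(\tau)$.
\end{proof}

\section{Explicit formulas for constants}\label{app:constants}

The constants \eqref{eq:constants} were chosen for brevity. Inequality \eqref{eq:square} also yields constants in the form used by \citet{BCEM25}. Let $\beta_j:=\sup_k\Ex|X_k|^j$, so that $\beta_j\le M_{\max\{j,2\}}^j$ for $0\le j\le q+1$. In \eqref{eq:square} use
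\begin{gather*}
\Ex|X-Y+\Theta|^2\le\Ex|X-Y|^2+2\delta\big(\Ex|X|+\Ex|Y|\big)+\delta^2\,,\\
|S|\le|X|\,,\qquad|X'|^{q-1}\le2^{q-1}\big(|X|^{q-1}+|\Theta+Z|^{q-1}\big)\,,\\
\Ex\big[|\Theta+Z|^2\,\big|\,X,\Theta\big]\le2d\tau+\delta^2\,,\qquad|\Theta+Z|^{q+1}\le2^q\big(|Z|^{q+1}+\delta^{q+1}\big)\,.
\end{gather*}
Then Theorem~\ref{thm:kl} holds with $K(\tau)$ and $C$ replaced by
\begin{align*}
K'(\tau)&:=2^{2q-1}C_V\big((1+\beta_{q-1})\,2d\tau+\Ex|Z_1|^{q+1}\big)\,,\\
C'&:=\beta_1+\int|x|\dd\mu^*+\frac\delta2+2^{2q-1}C_V\,\tau\big((1+\beta_{q-1})\delta+\delta^q\big)\,.
\end{align*}
With the normalization $C_V=2^{2q-2}L_q$ of \citet{BCEM25}, $K'(\tau)$ is their $K(\tau)$ with the two moments in place of their estimates for them. Their $C(\mu^*)$, read in the same way, is $2(\beta_1+\int|x|\dd\mu^*+\delta)$ plus a correction carrying the factor $C_V\tau$. The leading part of $C'$ is at most half of theirs. The corrections differ: ours involves moments of the chain, and theirs involves moments of $\mu^*$.

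\end{document}
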